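\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\KL}{\mathrm{KL}^{\otimes n}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\hs}{\widehat s}
\newcommand{\hJ}{\widehat J}

\title{The price of an exact oracle inequality for model selection via penalization in mixture of experts models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixture of experts (MoE) models with Gaussian gates are commonly selected by penalizing the log-likelihood in proportion to the dimension. This choice is supported by weak oracle inequalities, which use different divergences on their two sides and multiply the bias by a constant larger than one. We determine when the penalized estimator satisfies an exact Kullback--Leibler oracle inequality. Let the penalty be $\lambda$ per expert. Up to logarithmic factors, the worst-case excess risk over the best model with $K$ experts is $\lambda K/n$ if $\lambda\gtrsim K$, and $\lambda K/n+1/\lambda$ if $\lambda\lesssim K$. The upper bounds hold for polynomial means and block-diagonal covariances. The matching lower bounds hold for spherical experts in polylogarithmic dimension, with unconstrained gates of two or more variables. The best proportional penalty thus gives $\min\{K^2/n,\sqrt{K/n}\}$ rather than $K/n$. We also show that other penalty shapes cannot improve the exponent $2$ when $K$ is subpolynomial in $n$. The loss is due to the normalization of the gates: with constant gates, or with two levels of gating, penalized likelihood attains $K/n$.
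\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Mixture of experts models}
A mixture of experts (MoE) \cite{JJNH,JJ} is a mixture of conditional densities whose weights, called gates, depend on the input. Normalized Gaussian gates were introduced in \cite{XJH}. Combined with Gaussian experts, they give the Gaussian-gated localized MoE (GLoME) models and their block-diagonal versions (BLoME). Nguyen, Nguyen, Chamroukhi and Forbes \cite{NNCF} studied the penalized maximum likelihood estimator (PMLE) for these models. For penalties exceeding a multiple of $\dim(S_m)\ln n$, they proved bounds of the form
\begin{equation}\label{eq:weak}
\E\,\mathrm{JKL}^{\otimes n}_\rho(s_0,\hs)\le C_1\inf_m\Big\{\inf_{s\in S_m}\KL(s_0,s)+\frac{\pen(m)}n\Big\}+O(1/n),\qquad C_1>1.
\end{equation}
Here $s_0$ is the true conditional density. The Jensen--Kullback--Leibler divergence on the left is smaller than the Kullback--Leibler (KL) divergence on the right.

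\subsection{Goals}
The conclusion of \cite{NNCF} singles out three features of \eqref{eq:weak}: the two divergences differ, $C_1$ exceeds one, and the penalty should be comparable to the variance. The first two matter when the models are misspecified. If the bias is of order one, then \eqref{eq:weak} does not even imply that the risk of $\hs$ approaches that of the best model.

We call an oracle inequality \emph{exact} if it has the KL divergence on both sides and leading constant one. Our goal is to decide whether the PMLE satisfies such an inequality, and whether a penalty of the order of the dimension is enough. The first answer is yes and the second is no.

\subsection{Related literature}
Inequality \eqref{eq:weak} comes from the general theorems of \cite{Massart,CL}, which were applied to Gaussian mixtures in \cite{MM} and to softmax gates in \cite{ML}. Such results are used to justify the slope heuristic \cite{BM}. Asymptotic order selection for misspecified mixtures is discussed in \cite{NN}. Recent oracle inequalities for MoE regression under squared loss appear in \cite{GNR,He}. The lower bound of \cite{GNR} uses well-specified instances and is linear in the number of experts.

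Exact inequalities are known for other estimators. These include progressive mixtures \cite{Yang,Catoni} and maximum likelihood over the convex hull of a fixed dictionary \cite{DS}. They also include Audibert's star estimator \cite{Audibert}, analysed through offset processes in \cite{LRS,KRV} and extended to the logarithmic loss in \cite{Vij}. Our upper bounds borrow two ideas from this literature: comparison with a midpoint (see also \cite{Mendelson}) and symmetrization with a quadratic offset.

The classical obstruction to exact inequalities with fast remainders is that the estimator takes values in a non-convex set \cite{LBW,JRT,HKL}. It does not apply here, because the union of the Gaussian-gated models over all orders is convex. The PMLE may always choose the average of two competitors, provided that it pays the corresponding penalty. We know of no earlier lower bound that accounts for this cost.

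\subsection{Main contributions}
Write $\lambda$ for the penalty per expert. In this summary we ignore logarithms and powers of the dimension of one expert.
\begin{enumerate}
\item The PMLE satisfies an exact oracle inequality against all models with $K\lesssim\lambda$ experts, with no bounds on the gating parameters (Theorem~\ref{thm:upper}).
\item This range is sharp. Against $K\gtrsim\lambda$ experts, the worst-case excess risk contains an additional term $1/\lambda$, which does not decrease with $n$ (Theorem~\ref{thm:threshold}). This is our main result.
\item Changing the shape of the penalty does not remove the loss. Every penalty above the usual level leaves an excess risk $K^{2-o(1)}/n$ when $K$ is superpolylogarithmic and subpolynomial in $n$ (Theorem~\ref{thm:all}).
\item With constant gates, or with two levels of gating, the usual level of penalization gives an exact inequality for all $K$ simultaneously (Theorem~\ref{thm:upper}).
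\end{enumerate}

\subsection{Main challenges}
The average of two ordinary mixtures with $J$ and $K$ components has $J+K$ components. Gated mixtures must first be put over a common denominator, which gives $2JK$ experts. The difficulty is to show that this cost cannot be avoided, even approximately, with arbitrarily steep gates and with experts shared between distant regions.

We place the inputs near many disjoint circles. On each circle, one extra expert gives a density that is slightly worse than the oracle but often fits the sample better. A real improvement is also possible, but it requires many pairs of gates to change order along that circle. We take circles whose centres have algebraically independent abscissas. A count of transcendence degrees then shows that $J$ experts can improve only about $J/K$ circles. The PMLE therefore buys the spurious improvements and cannot afford the real ones.

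\subsection{Organization}
Section~\ref{sec:frame} defines the models and the estimator. Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them. Section~\ref{sec:conc} lists what remains open. The lemmas are proved in Appendix~\ref{sec:app}.

\section{Notation and framework}\label{sec:frame}
Let $[N]=\{1,\dots,N\}$ and let $\|\cdot\|$ be the Euclidean norm. As in the inverse regression convention of \cite{NNCF}, $Y\in\cY=[0,1]^L$ is the input and $X\in\R^D$ is the output. We observe independent pairs $(X_i,Y_i)_{i\in[n]}$, $n\ge2$. Given $Y_i$, the output has an arbitrary density $s_0(\cdot\mid Y_i)$ supported in a set $\cX$. We write $P_n$ for the empirical measure and $P$ for the average of the laws of the pairs.

\subsection{Gaussian gating networks and Gaussian experts}
Let $\phi_L(\cdot\,;c,\Gamma)$ denote a Gaussian density on $\R^L$. We consider
\begin{equation}\label{eq:model}
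s(x\mid y)=\sum_{k=1}^K g_k(y)\varphi_k(x\mid y),\qquad
g_k(y)=\frac{\pi_k\phi_L(y;c_k,\Gamma_k)}{\sum_j\pi_j\phi_L(y;c_j,\Gamma_j)}=\frac{e^{w_k(y)}}{\sum_je^{w_j(y)}}.
\end{equation}
The positive weights $\pi_k$, the means $c_k$ and the covariances $\Gamma_k$ are unconstrained. The \emph{logits} $w_k$ are polynomials of degree at most two. Conversely, any such polynomials define Gaussian gates, since a large common multiple of $\|y\|^2$ may be subtracted from all of them.

The experts $\varphi_k$ belong to a family $\Phi$ of densities $\phi_D(x;\upsilon(y),\Sigma)$. We use two properties of this family.

\begin{assumption}\label{ass}
There are $B\ge1$ and $\gamma_0\ge0$ such that, on $\cX\times\cY$:
\begin{enumerate}
\item[(i)] $\ln(\varphi/\varphi')\le B$ for all $\varphi,\varphi'\in\Phi$;
\item[(ii)] $\Phi$ splits into at most $e^{\gamma_0}$ parts, within each of which $|\ln(\varphi/\varphi')|\le1/n$.
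\end{enumerate}
\end{assumption}

Consider the experts of \cite{NNCF}. The means are polynomials of bounded degree with bounded coefficients, and the covariances are block-diagonal with eigenvalues in a compact interval of $(0,\infty)$. Suppose that each expert has at most $p\ge D$ parameters and that $\|x\|\le r$ on $\cX$, with $r\ge1$. There are at most $D^D$ block structures. For each of them, $\ln\varphi$ is Lipschitz in the parameters with a constant polynomial in $D$ and $r$. Hence Assumption~\ref{ass} holds with $B=O(D+r^2)$ and $\gamma_0=O(p\ln(nDr))$.

The complexity of one expert together with its gate is
\[
\gamma=\gamma_0+C_0L^2\ln(nB).
\]
Here $C_0$ is an absolute constant, large enough for Lemma~\ref{lem:entropy} to hold and for $\gamma\ge34$.

\subsection{Collections of models}
Let $S_K$ be the set of densities \eqref{eq:model}. Splitting an expert shows that $S_K\subset S_{K+1}$. If $s\in S_J$ and $s'\in S_K$, then
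\begin{equation}\label{eq:product}
\frac{s+s'}2=\sum_{j,k}\frac{g_jg'_k}2\,(\varphi_j+\varphi'_k)\in S_{2JK},
\end{equation}
where each logit $w_j+w'_k$ is used twice.

We compare $(S_K)$ with two other collections. The set $S^0_K\subset S_K$ consists of the mixtures with constant gates. The \emph{two-level} model $\overline S_K\supset S_K$ consists of the convex combinations $\sum_l\tau_ls_l$ with $s_l\in S_{K_l}$ and $\sum_lK_l=K$. It is a hierarchical MoE \cite{JJ} with a constant top gate. In these two collections, the midpoint of densities with $J$ and $K$ experts has $J+K$ experts.

\subsection{Loss function and penalized maximum likelihood estimator}
The loss is the tensorized divergence $\KL(s_0,s)=P\ln(s_0/s)$. Given $\eta>0$, a PMLE is any measurable pair $(\hJ,\hs)$ with $\hs\in S_{\hJ}$ and
\begin{equation}\label{eq:pmle}
-nP_n\ln\hs+\pen(\hJ)\le\inf_{J\ge1}\inf_{s\in S_J}\{-nP_n\ln s+\pen(J)\}+\eta.
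\end{equation}
The definition for the other two collections is the same. All our bounds, upper and lower, hold for every PMLE.

\section{Main results on exact oracle inequalities}\label{sec:main}

\subsection{Upper bounds for GLoME and BLoME models}
\begin{theorem}[Exact oracle inequalities]\label{thm:upper}
Let Assumption~\ref{ass} hold, and let $\pen(J)=\lambda J$ with $\lambda\ge5000B\gamma$.
\begin{enumerate}
\item[(a)] The PMLE over $(S_J)$ satisfies
\[
\E\,\KL(s_0,\hs)\le\min_{K\le\lambda/(5000B\gamma)}\Big\{\inf_{s\in S_K}\KL(s_0,s)+\frac{\lambda K}n\Big\}+\frac{2\eta}n.
\]
\item[(b)] For every $K\ge1$, the same estimator satisfies
\[
\E\,\KL(s_0,\hs)\le\inf_{s\in S_K}\KL(s_0,s)+\frac{\lambda K+\eta}n+\frac{64\gamma B^2}\lambda.
\]
\item[(c)] The PMLE over $(\overline S_J)$ satisfies
\[
\E\,\KL(s_0,\hs)\le\inf_{K\ge1}\Big\{\inf_{s\in\overline S_K}\KL(s_0,s)+\frac{2\lambda K}n\Big\}+\frac{2\eta}n.
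\]
The same holds with $S^0$ in place of $\overline S$.
\end{enumerate}
\end{theorem}

\begin{remark}[Unbounded outputs]\label{rem:tails}
Suppose that $s_0$ is not supported in $\cX$. Put $F=\sup_{\varphi,\varphi'}\ln(\varphi/\varphi')$ and $\tau=P(F\mathbf 1_{x\notin\cX})$. Then the three bounds hold with an additional term $3\tau$. For the Gaussian experts above, $F=O(D+\|x\|^2)$. If $\|X\|/\sqrt D$ is sub-Gaussian, a ball $\cX$ of squared radius $O(D\ln(nD))$ gives $\tau\le1/n$.
\end{remark}

\subsection{A threshold for the penalty}\label{sec:threshold}
The restriction on $K$ in (a) and the last term in (b) are unavoidable, already for the simplest experts. Fix $L\ge2$, let $n$ exceed a constant depending only on $L$, and take
\begin{equation}\label{eq:setting}
D\ge(\ln n)^4,\qquad \cX=[-1,1]^D,\qquad \Phi=\{\phi_D(\cdot\,;\mu,I):\mu\in[-1,1]^D\},\qquad\eta=1.
\end{equation}
The worst-case excess risk of a PMLE over $(S_J)$ is
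\[
\cE_n(K)=\sup\Big\{\E\,\KL(s_0,\hs)-\inf_{s\in S_K}\KL(s_0,s)\Big\}.
\]
The supremum is over i.i.d.\ observations, with any law of $Y$ and any bounded $s_0$ supported in $\cX$.

Put $H=D^5$, and write $u\asymp_Hv$ if $v/H\le u\le Hv$. For $D=\lceil(\ln n)^4\rceil$, the factor $H$ is polylogarithmic in $n$. We have not tried to optimize it.

\begin{theorem}[Excess risk under proportional penalties]\label{thm:threshold}
In the setting \eqref{eq:setting}, let $\pen(J)=\lambda J$. If $K\ge H$, $\lambda\ge H$ and $\lambda K\le n$, then
\[
\cE_n(K)\asymp_H
\begin{cases}
\dfrac{\lambda K}n&\text{if }\lambda\ge HK,\\[2ex]
\dfrac{\lambda K}n+\dfrac1\lambda&\text{if }\lambda\le K/H.
\end{cases}
\]
Moreover, for $H\le K\le n$,
\begin{equation}\label{eq:best}
\inf_{\lambda\ge H}\cE_n(K)\asymp_{H^2}\min\Big\{\frac{K^2}n,\sqrt{\frac Kn}\Big\}.
\end{equation}
\end{theorem}

The next result allows the shape of the penalty to depend on $K$ and $n$. It also allows a maximal number of experts, which corresponds to infinite penalty values.

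\begin{theorem}[Penalties of arbitrary shape]\label{thm:all}
In the setting \eqref{eq:setting}, let $m\ge4$ be an integer and let $H^{2m}\le K\le n^{1/(3m+1)}$. Let $\pen$ be any nondecreasing function with $\pen(1)<\infty$ and $\pen(J)-\pen(1)\ge H(J-1)$ for all $J$. Then
\[
\cE_n(K)\ge\frac{K^{2-6/m}}n.
\]
\end{theorem}

\subsection{Practical consequences}
Take $D=\lceil(\ln n)^4\rceil$, $\lambda=H$ and $K=H^2$. The penalty is then the dimension times a polylogarithmic factor, and $\pen(K)/n=H^3/n$. Yet Theorem~\ref{thm:threshold} gives $\cE_n(K)\ge H^{-2}$. The excess risk decays only logarithmically, although the oracle has polylogarithmically many parameters.

A data-driven constant of polylogarithmic size behaves in the same way, because Proposition~\ref{prop:small} below allows random penalties. For example, it gives $\cE_n(H^5)\ge H^{-4}$ for every data-driven $\lambda$ with values in $[H,H^2]$.

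Theorem~\ref{thm:upper} offers two remedies. The first is to multiply the penalty by the largest order one wishes to compete with. The second is to maximize over two-level models. Since $S_K\subset\overline S_K$, the choice $\lambda=H$ then gives excess risk at most $2(HK+1)/n$ for all $K$. By the argument for \eqref{eq:product}, a two-level density is still a Gaussian-gated MoE, with many tied parameters. The second remedy amounts to charging such a density for its free parameters only.

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of the upper bounds}
The following deviation inequality is proved in Appendix~\ref{app:dev}. It does not require the observations to have a density.

\begin{lemma}\label{lem:dev}
Fix $s^*\in\bigcup_K\overline S_K$ and $0<\vartheta\le1/(2B)$. There is a random variable $Z\ge0$ with $\E Z\le1$ such that, for all $J$ and all $s\in\overline S_J$, the function $f=\ln(s/s^*)$ satisfies
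\[
n|P_nf-Pf|\le4\vartheta n\min\{Pf^2,P_nf^2\}+\frac{4\gamma J+2Z}\vartheta.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $s^*$ in the $K$th model and put $f=\ln(\hs/s^*)$. Then $|f|\le B$ and $\KL(s_0,\hs)=\KL(s_0,s^*)-Pf$. Comparing $\hs$ with $s^*$ in \eqref{eq:pmle} gives
\begin{equation}\label{eq:basic}
-nP_nf\le\lambda K+\eta-\lambda\hJ.
\end{equation}
Lemma~\ref{lem:dev} with $\vartheta=16\gamma/\lambda$ gives
\begin{equation}\label{eq:devuse}
-nPf\le-nP_nf+4\vartheta nP_nf^2+\lambda\hJ/4+\lambda Z/8.
\end{equation}
Since $P_nf^2\le B^2$, $\hJ\ge1$ and $\E Z\le1$, these two inequalities prove (b).

Next, compare $\hs$ with $\bar s=(\hs+s^*)/2$. The penalty increases by at most $\Delta$, where $\Delta=2\lambda K\hJ$ in case (a), by \eqref{eq:product}, and $\Delta=\lambda K$ in case (c). We have
\[
\ln(\bar s/\hs)=-f/2+\ln\cosh(f/2)\ge-f/2+f^2/(9B).
\]
Indeed, $t^{-2}\ln\cosh t$ decreases and $t^{-1}\ln\cosh t$ increases on $(0,\infty)$, and $\ln\cosh(1/2)>1/9$. Hence
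\[
nP_nf^2/(9B)\le nP_nf/2+\Delta+\eta.
\]
Put $\kappa=18B\vartheta\le1/16$. Inserting the last bound in \eqref{eq:devuse} and then using \eqref{eq:basic}, we obtain
\[
-nPf\le(1-\kappa)(\lambda K+\eta-\lambda\hJ)+2\kappa(\Delta+\eta)+\lambda\hJ/4+\lambda Z/8.
\]
In case (a), $\kappa\le1/(16K)$, so $2\kappa\Delta\le\lambda\hJ/4$. In case (c), $2\kappa\Delta\le\lambda K$. In both cases the terms in $\hJ$ and $Z$ sum to at most $\lambda(Z/8-7\hJ/16)$, whose expectation is negative. Taking the infimum over $s^*$ and $K$ proves (a) and (c).

For Remark~\ref{rem:tails}, apply the same argument to $f\mathbf 1_{x\in\cX}$. Both comparisons hold with $\eta$ replaced by $\eta+nP_n(F\mathbf 1_{x\notin\cX})$, and the truncation changes $Pf$ by at most $\tau$.
\end{proof}

\subsection{Proof of the lower bounds}
From now on we work in the setting \eqref{eq:setting}. Assumption~\ref{ass} holds with $B=2D$ and $\gamma_0=D\ln(4nD)$. Put
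\[
b=80\ln n,\qquad\omega=n^{-9},\qquad H_0=6400\gamma B^3b.
\]
Since $H_0=O(D^{9/2})$, we have $H\ge4H_0$ for large $n$. We will use the inequality
\begin{equation}\label{eq:exp}
t+\theta t^2\le e^t-1\qquad\text{for }t\ge-B,\quad0\le\theta\le1/(3B),
\end{equation}
which follows from $e^t-1-t\ge t^2/(2+|t|)$.

\subsubsection{Reduction to a finite alphabet}
The outputs will lie near finitely many points, which we call \emph{symbols}. The next lemma, proved in Appendix~\ref{app:symbols}, says that each expert is useful for only a few symbols. On the others, it does no better on average than the centred expert $\varphi_0=\phi_D(\cdot\,;0,I)$.

\begin{lemma}\label{lem:symbols}
Let $N$ be even, with $8b\le N\le n$. There are points $x_0=0,x_1,\dots,x_N$ in $[-\frac12,\frac12]^D$, with $\|x_a\|^2=b$ for $a\ge1$ and with mutual squared distances at least $b$, that have the following property. For every $\mu\in\R^D$ there is a set $\cT(\mu)\subset[N]$ with $|\cT(\mu)|\le8b$ such that $\psi_\mu(a)=\exp(-\|x_a-\mu\|^2/2)$ satisfies
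\[
\sum_{a=0}^N\psi_\mu(a)\le1+\omega,\qquad\sum_{a\in[N]\setminus\cT(\mu)}\psi_\mu(a)\le Ne^{-b/2}.
\]
\end{lemma}

We say that the expert with mean $\mu$ is \emph{tied} to the symbols in $\cT(\mu)$. For a mixture with weights $g_j$ and means $\mu_j$, put
\[
v_a=\sum_jg_j\psi_{\mu_j}(a),\qquad t_a=\sum_{j:\,a\in\cT(\mu_j)}g_j\psi_{\mu_j}(a).
\]
The density of the mixture at $x_a$ is $(2\pi)^{-D/2}v_a$. By the lemma,
\begin{equation}\label{eq:mass}
\sum_{a=0}^Nv_a\le1+\omega,\qquad\sum_{a=1}^N(v_a-t_a)\le Ne^{-b/2}\le\omega.
\end{equation}
If $t_a=0$ for all but at most $m$ symbols of $[N]$, then
\begin{equation}\label{eq:cheap}
\sum_{a=1}^N\ln(e^{b/2}v_a)\le m+mb/2\le mb.
\end{equation}
To see this, use $\ln z\le z-1$ and \eqref{eq:mass} where $t_a=0$, and use $v_a\le1$ elsewhere.

A law for a pair (symbol $a$, input $Y$) defines a bounded $s_0$ through $X=x_a+U$. Here $U$ is independent and uniform on $[-\zeta,\zeta]^D$, with $\zeta=1/(4nD)$. For any density $s$ in our models, the partial derivatives of $\ln s$ in $x$ are bounded by $2$ on $\cX$. Replacing $X$ by $x_a$ therefore changes each log-ratio by at most $1/n$. We may thus work with $X=x_a$ and $\eta=2$, provided that we subtract $1/n$ from the final bound. We do so in the next two proofs.

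\subsubsection{Large penalties}
\begin{proposition}\label{prop:large}
Let $800b\le K\le n$ and $J_1=\lfloor K/(200b)\rfloor$. If $\pen$ is nondecreasing and $64\le R\le\min\{n,\pen(J_1)-\pen(1)\}$, then $\cE_n(K)\ge R/(32n)$.
\end{proposition}

\begin{proof}
Let $N$ be the largest even integer smaller than $K$, and let $\rho=R/(2nb)$. Take $Y$ constant. Give probability $1-\rho$ to the symbol $0$ and $\rho/N$ to every other symbol. Let $s^*\in S_K$ mix the experts centred at the symbols with these same weights. Since $\rho/N\ge n^{-3}$,
\[
P\ln(s^*/\varphi_0)\ge-\rho+\rho\{b/2+\ln(\rho/N)\}\ge\rho b/3.
\]
By Jensen's inequality and \eqref{eq:mass}, every $s$ satisfies $P\ln(s^*/s)\ge-\omega$.

No mixture gains over $\varphi_0$ at $x_0$, and the gain in log-likelihood at any other symbol is at most $b/2$. So the largest possible gain on the sample has expectation at most $n\rho b/2=R/4$. The event $\hJ\ge J_1$ requires a gain of at least $R-2\ge R/2$. Its probability is therefore at most $1/2$.

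If $\hJ<J_1$, the experts of $\hs$ are tied to at most $8bJ_1\le N/12$ symbols. Then \eqref{eq:cheap} gives $P\ln(\hs/\varphi_0)\le\rho b/12$, so that $P\ln(s^*/\hs)\ge\rho b/4=R/(8n)$. Altogether,
\[
\cE_n(K)\ge R/(16n)-\omega-1/n\ge R/(32n).\qedhere
\]
\end{proof}

\subsubsection{Small penalties}
\begin{proposition}\label{prop:small}
Let $N<K$ be even, let $J_0\ge2N+1$ be an integer, and let $H_0\le\lambda_-\le\lambda_+$. Assume that
\[
J_0\lambda_+^2\le n,\qquad N\ge H_0\lambda_+^3/\lambda_-^2.
\]
Suppose that the penalty, which may depend on the data, satisfies
\[
\pen(J_0)\le\lambda_+J_0,\qquad\pen(J)\ge H_0J\ \text{ for all }J,\qquad\pen(J)\ge\lambda_-J\ \text{ for }J\le2J_0\lambda_+^2.
\]
Then $\cE_n(K)\ge\lambda_-J_0/(H_0n)$.
\end{proposition}

We first construct the law of the data. Put
\[
M=J_0-N-1\ge J_0/3,\qquad h=\frac b4-\frac{\ln N}2,\qquad\alpha=\frac{\ln2+1/\lambda_+}h\le\frac12.
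\]
Let $q$ be the law on the symbols with $q_0=1/2$ and $q_a=1/(2N)$ for $a\ge1$. The oracle is
\[
s^*=\sum_{a=0}^Nq_a\,\phi_D(\cdot\,;x_a,I)\in S_{N+1}\subset S_K.
\]
Its values $v_a^*$ satisfy $q_a\le v^*_a\le q_a+e^{-b/2}$.

The inputs lie in the plane of the first two coordinates, so we may suppose that $L=2$. Take $M$ circles of a common radius $r$, bounding disjoint closed discs in $(0,1)^2$. Their centres are $o_i=(z_i,\frac12)$, where $z_1,\dots,z_M$ are algebraically independent over $\mathbb Q$. Let $\delta>0$ be small.

Each observation is assigned to circle $i$ with probability $\lambda_+^2/n$. The direction of $Y-o_i$ is then uniform, and a layer is drawn independently as follows.
\begin{center}
\begin{tabular}{llll}
\hline
Layer&$\|Y-o_i\|$&Probability&Law of the symbol\\
\hline
inner&$r-\delta$&$\alpha$&$q$\\
middle&$r$&$(1-\alpha)/2$&point mass at $0$\\
outer&$r+\delta^2$&$(1-\alpha)/2$&uniform on $[N]$\\
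\hline
\end{tabular}
\end{center}
With the remaining probability $1-M\lambda_+^2/n$, the input is the origin and the symbol has law $q$.

Let $f=\ln(s/s^*)$. At any input $y$ where the symbol has law $q$, \eqref{eq:exp} and \eqref{eq:mass} give
\begin{equation}\label{eq:qpoint}
\E(f+\theta f^2\mid Y=y)\le\sum_av_a-1\le\omega\qquad\text{for }0\le\theta\le1/(3B).
\end{equation}
The key step is a version of this bound for the whole design. It shows that $J$ experts gain on at most about $J/N$ circles, and that elsewhere any departure from $s^*$ increases the risk. It is proved in Appendix~\ref{app:geometry}.

\begin{lemma}\label{lem:geometry}
If $\delta$ is small enough, then for all $J\le n$ and all $s\in S_J$, the function $f=\ln(s/s^*)$ satisfies
\[
nP\Big(f+\frac{f^2}{\lambda_+B^2}\Big)\le100Bb\,\lambda_+^2\,\frac JN+1.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
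\emph{Step 1: a cheap density with a large likelihood.}
For an observation assigned to a circle, put
\[
f^\circ=\ln2-2h\,\mathbf 1\{\text{inner layer and nonzero symbol}\}.
\]
Given the circle, $f^\circ$ has mean $\ln2-\alpha h=-1/\lambda_+$ and variance $2\alpha h^2(1-\alpha/2)\ge h$.

Let $W_i$ be the sum of $f^\circ$ over the observations assigned to circle $i$. It is a sum of $n$ i.i.d.\ terms bounded by $2h$, with $\E W_i=-\lambda_+$ and variance $V\ge h\lambda_+^2$. Its fourth central moment is at most $3V^2+16h^2V\le4V^2$. H\"older's inequality gives $\E|W_i-\E W_i|\ge\sqrt V/2$. Since $h\ge19\ln n$, for large $n$ we have
\begin{equation}\label{eq:W}
\E(W_i)_+\ge\lambda_+(\sqrt h/4-1)\ge12\lambda_+.
\end{equation}

Define $\tilde s\in S_{J_0}$ as follows. The $N$ experts centred at $x_1,\dots,x_N$ have logit $-\ln N$. One copy of $\varphi_0$ has logit $-\|y\|^2/\delta$. For each $i\in[M]$, a further copy of $\varphi_0$ has logit
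\[
\begin{cases}
\delta^{-1/2}\{r^2-\|y-o_i\|^2\}&\text{if }W_i\le0,\\
\delta^{-3}\{(r+\delta^2/2)^2-\|y-o_i\|^2\}&\text{if }W_i>0.
\end{cases}
\]
As $\delta\to0$, the density $\tilde s$ tends to $s^*$ at the origin and on all layers of the circles with $W_i\le0$. On the other circles it tends to $\varphi_0$ on the inner and middle layers, and to the uniform mixture of the first $N$ experts on the outer layer. On those circles the limit of $\ln(\tilde s/s^*)$ is at least $f^\circ-2\omega$. The convergence is uniform in the sample, so for small $\delta$,
\[
nP_n\ln(\tilde s/s^*)\ge\sum_i(W_i)_+-1.
\]
Fix $\delta$ so that this bound and Lemma~\ref{lem:geometry} hold, and put $f=\ln(\hs/s^*)$. Comparison with $\tilde s$ gives
\begin{equation}\label{eq:gain}
nP_nf\ge\pen(\hJ)+\sum_i(W_i)_+-\lambda_+J_0-3.
\end{equation}

\emph{Step 2: the size of the selected model.}
Comparison with $s^*\in S_{J_0}$ gives $H_0\hJ\le\lambda_+J_0+2+nP_nf$. In particular $\hJ\le n$. Apply Lemma~\ref{lem:dev} with $\vartheta=1/(12B)$, and call its random variable $Z'$. Using \eqref{eq:qpoint} at the origin and $|f|\le B$ elsewhere, we get
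\[
nP_nf\le nP\Big(f+\frac{f^2}{3B}\Big)+48B\gamma\hJ+24BZ'\le2BJ_0\lambda_+^2+1+48B\gamma\hJ+24BZ'.
\]
Since $H_0\ge100B\gamma$, it follows that $\hJ\le J_0\lambda_+^2+Z'$. So either $\hJ\le2J_0\lambda_+^2$ or $\hJ\le2Z'$. In both cases,
\begin{equation}\label{eq:penlow}
\pen(\hJ)\ge\lambda_-(\hJ-2Z').
\end{equation}

\emph{Step 3: a large likelihood forces a large risk.}
Let $G=-nPf$, which is $n$ times the excess risk over $s^*$. Put $\vartheta=8\gamma/\lambda_-$ and $A=4\vartheta\lambda_+B^2$, so that $1<A\le N$. Lemmas~\ref{lem:dev} and~\ref{lem:geometry} give
\begin{align*}
nP_nf&\le-G+4\vartheta nPf^2+\lambda_-\hJ/2+\lambda_-Z\\
&\le-G+A\big(G+100Bb\lambda_+^2\hJ/N+1\big)+\lambda_-\hJ/2+\lambda_-Z\\
&\le(A-1)G+\lambda_-\hJ+A+\lambda_-Z.
\end{align*}
The last line uses $N\ge H_0\lambda_+^3/\lambda_-^2$. When we combine this with \eqref{eq:gain} and \eqref{eq:penlow}, the terms $\lambda_-\hJ$ cancel. Taking expectations and using \eqref{eq:W} and $M\ge J_0/3$, we obtain
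\[
(A-1)\,\E G\ge4\lambda_+J_0-\lambda_+J_0-3-3\lambda_--A\ge2\lambda_+J_0.
\]
Therefore $n\cE_n(K)\ge\E G-1\ge\lambda_-J_0/(16\gamma B^2)-1\ge\lambda_-J_0/H_0$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:threshold}}
The two upper bounds follow from parts (a) and (b) of Theorem~\ref{thm:upper}. For $H\le K\le n$ and any $\lambda\ge H$, Proposition~\ref{prop:large} with $R=\min\{n,\lambda K/(400b)\}$ gives
\begin{equation}\label{eq:over}
\cE_n(K)\ge\frac4H\min\Big\{1,\frac{\lambda K}n\Big\}.
\end{equation}
This settles the case $\lambda\ge HK$.

Suppose that $\lambda\le K/H$. If $n/\lambda^2<2K$, then $1/\lambda<2\lambda K/n$ and \eqref{eq:over} suffices. Otherwise, apply Proposition~\ref{prop:small} with $\lambda_\pm=\lambda$, with $J_0=\lfloor n/\lambda^2\rfloor$, and with $N$ the largest even integer smaller than $K$. Its conditions hold because $J_0\ge2K$ and $N\ge K/2\ge H_0\lambda$. It gives $\cE_n(K)\ge2/(H\lambda)$. Averaging this bound with \eqref{eq:over} completes the second case.

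For the upper bound in \eqref{eq:best}, use Theorem~\ref{thm:upper}(a) with $\lambda=HK$, or Theorem~\ref{thm:upper}(b) with $\lambda=H\sqrt{n/K}$. For the lower bound, use \eqref{eq:over} if $\lambda K>n$ or $\lambda>K/H$. In the remaining case, use $\lambda K/n+1/\lambda\ge2\sqrt{K/n}$.\qed

\subsubsection{Proof of Theorem~\ref{thm:all}}
Put $u=K^{1/m}\ge H^2$, $R=K^2/u^4$ and $J_1=\lfloor K/(200b)\rfloor$. We must show that $\cE_n(K)\ge R/(u^2n)$. If $\pen(J_1)-\pen(1)\ge R$, this follows from Proposition~\ref{prop:large}.

Otherwise, add a constant to the penalty so that $\pen(1)=R$. This does not change the PMLE. Now $\pen(J_1)\le2R$, and $\pen(J)\ge HJ$ for all $J$. Let $N$ be the largest even integer with $2N+1\le J_1$. Then $J_1\ge N\ge K/H$.

We look for a range of orders on which the cheapest price per expert is nearly constant. Define
\[
\ell_t=\min\{\pen(J)/J:\ J_1\le J\le K^{3t+1}\},\qquad t=0,\dots,m.
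\]
Then $H\le\ell_m\le\dots\le\ell_0\le2R/J_1\le K/u^3$. Since $u^m=K$, some $t<m$ satisfies $\ell_{t+1}\ge\ell_t/u$. Let $J_0$ attain the minimum defining $\ell_t$, and put $\lambda_+=\ell_t$ and $\lambda_-=\ell_{t+1}/2\ge H_0$.

We check the other conditions of Proposition~\ref{prop:small}. First, $2J_0\lambda_+^2\le K^{3t+4}\le n$. Second, $\pen(J)\ge\lambda_-J$ holds for $J_1\le J\le K^{3t+4}$ by definition. It also holds for $J<J_1$, because there $\pen(J)/J\ge R/J_1\ge\ell_0/2$. Third,
\[
H_0\lambda_+^3/\lambda_-^2\le4H_0u^2\lambda_+\le HK/u\le K/H\le N.
\]
Since $\lambda_+J_0=\pen(J_0)\ge R$, the proposition gives $\cE_n(K)\ge R/(2uH_0n)\ge R/(u^2n)$.\qed

\section{Conclusion and perspectives}\label{sec:conc}
Penalized likelihood for Gaussian-gated MoE models satisfies an exact KL oracle inequality. However, competing with $K$ experts requires a total penalty of order $K^2$, up to the factors described above. Thus the three weaknesses of \eqref{eq:weak} cannot all be removed for this estimator. They can be removed once the collection contains the two-level models.

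Our lower bounds concern the worst case. They use a singular design in dimension at least two, and gates whose steepness grows with $n$. They do not settle the case of a scalar input, of a design with a regular density, or of gates confined to a fixed compact set as in \cite{NNCF}. Nor do they cover penalties below $H$ per expert, such as AIC and BIC. It would also be useful to find the sharp dependence on $D$.

\appendix
\section{Lemma proofs}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:dev}: Deviations with unconstrained gates}\label{app:dev}
Since the gates are unbounded, we control their complexity on finite sets of points.

\begin{lemma}\label{lem:entropy}
Given $2n$ points of $\cX\times\cY$, the set $\overline S_J$ splits into at most $e^{\gamma J}$ cells. Within each cell, $\ln s$ varies by at most $8/n$ at each of these points.
\end{lemma}

\begin{proof}
At each point, $\ln s$ lies in an interval of length $B$. So $(nB+1)^{2n}$ cells suffice, which settles the case $J>n$.

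Let $J\le n$ and $T=B+2\ln n$. The $J$ logits form a vector space of dimension at most $3L^2J$. Consider in it the hyperplanes
\[
w_j(y)-w_k(y)=-l/n,\qquad j\ne k,\quad l=0,\dots,\lceil nT\rceil,
\]
where $y$ runs over the given inputs. An arrangement of $\nu$ hyperplanes in dimension $d$ has at most $(2\nu+1)^d$ faces. Hence there are $\exp\{O(L^2J\ln(nB))\}$ faces.

Take two densities of $S_J$ with logits in the same face and with corresponding experts in the same parts of $\Phi$. At each given input they have a common index $k$ of largest logit. Write each of them as
\[
\sum_je^{w_j-w_k}\varphi_j\Big/\sum_je^{w_j-w_k}.
\]
For every $j$, the two values of $w_j-w_k$ are either both below $-T$ or within $1/n$ of each other. The terms of the first kind increase either sum by a factor of at most $1+Je^{B-T}\le1+1/n$. So the logarithms of the two numerators differ by at most $3/n$, and those of the denominators by at most $2/n$.

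For $\overline S_J$, we also record the sizes $K_l$, in at most $2^J$ ways. For each weight $\tau_l$, we record either that $\tau_l<e^{-T}$ or an interval of length $1/n$ containing $\ln\tau_l$. The small weights contribute a fraction at most $1/n$ of $s$. The total variation of $\ln s$ within a cell is therefore at most $5/n+1/n+2/n$. The number of cells is at most $e^{\gamma J}$ if $C_0$ is large enough.
\end{proof}

Let $\chi$ range over one of the four classes $\{\pm f\}$ and $\{\pm f^2/B\}$, where $f=\ln(s/s^*)$ and $s\in\overline S_J$. These functions are bounded by $B$ and vary by at most $16/n$ within the cells of Lemma~\ref{lem:entropy}. Let $\xi_i=(X_i,Y_i)$, let $(\xi'_i)$ be an independent copy of the sample, and let $(\varepsilon_i)$ be independent random signs. For $0<t\le1/(2B)$, Jensen's inequality and symmetry give
\begin{align*}
&\E\exp\sup_\chi\big\{tn(P_n-P)\chi-t^2n(P_n+P)\chi^2\big\}\\
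&\qquad\le\E\sup_\chi\exp\sum_i\Big[t\varepsilon_i\{\chi(\xi_i)-\chi(\xi'_i)\}-t^2\{\chi(\xi_i)^2+\chi(\xi'_i)^2\}\Big]\le e^{\gamma J+32}.
\end{align*}
For the last step, replace $\chi$ by a representative of its cell, which changes the exponent by at most $32$. For each representative, the expectation over the signs is at most $1$, because $\cosh z\le e^{z^2/2}$.

Use $t=\vartheta$ for $\pm f$ and $t=1/(2B)$ for $\pm f^2/B$. Subtract $2\gamma J$ from each supremum, and let $Z$ be the positive part of the supremum over $J$ and the four classes. Then $\E e^Z\le1+4e^{32}\sum_Je^{-\gamma J}\le2$, so $\E Z\le1$. With $U=2\gamma J+Z$, and using $f^4\le B^2f^2$, we have
\[
|(P_n-P)f|\le\vartheta(P_n+P)f^2+\frac U{\vartheta n},\qquad|(P_n-P)f^2|\le\frac12(P_n+P)f^2+\frac{2B^2U}n.
\]
The second inequality gives $(P_n+P)f^2\le4\min\{Pf^2,P_nf^2\}+4B^2U/n$. Insert this in the first and use $4B^2\vartheta\le1/\vartheta$.\qed

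\subsection{Proof of Lemma~\ref{lem:symbols}: The symbols}\label{app:symbols}
Draw $x_1,\dots,x_{N/2}$ independently and uniformly from $\{\pm\sqrt{b/D}\}^D$. By Hoeffding's inequality, each inner product between two of them exceeds $1/4$ in absolute value with probability at most $2\exp\{-D/(32b^2)\}$. For large $n$, there is therefore a choice for which none does. Put $x_{a+N/2}=-x_a$ and $x_0=0$.

All mutual squared distances are at least $b$. So at most one symbol is at distance less than $\sqrt b/2$ from $\mu$, and $\sum_a\psi_\mu(a)\le1+Ne^{-b/8}\le1+\omega$.

By Gershgorin's theorem, any set $I\subset[N/2]$ satisfies
\begin{equation}\label{eq:gram}
\sum_{a\in I}\langle\mu,x_a\rangle^2\le(b+|I|/4)\|\mu\|^2.
\end{equation}
Put $t=\max\{1,\|\mu\|^2/2\}$ and $\cT(\mu)=\{a\in[N]:|\langle\mu,x_a\rangle|>t\}$. If this set consists of $m$ opposite pairs, then \eqref{eq:gram} gives $mt^2\le2t(b+m/4)$. Hence $m\le4b$.

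For $a\ge1$, we have $e^{b/2}\psi_\mu(a)=\exp\{\langle\mu,x_a\rangle-\|\mu\|^2/2\}$. If $\|\mu\|^2\ge2$, this is at most $1$ for every $a\notin\cT(\mu)$. If $\|\mu\|^2<2$, we use the symmetry of $\cT(\mu)$, the bound $\cosh z\le1+z^2$ for $|z|\le1$, inequality \eqref{eq:gram} and $N\ge8b$ to get
\[
\sum_{a\in[N]\setminus\cT(\mu)}e^{\langle\mu,x_a\rangle}\le N+2(b+N/8)\|\mu\|^2\le N(1+\|\mu\|^2/2)\le Ne^{\|\mu\|^2/2}.
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:geometry}: Gaussian gates near many circles}\label{app:geometry}
Put $\theta=1/(\lambda_+B^2)$, so that $\theta f^2\le1/\lambda_+$. Suppose that the lemma fails. Then there are a fixed $J\le n$, a sequence $\delta\to0$ and densities $s_\delta\in S_J$ that violate the inequality. All other parameters stay fixed.

Pass to a subsequence along which the means $\mu_j$ converge and the sets $\cT(\mu_j)$ are constant. We may also assume that, for each pair $j\ne k$, the quadratic $Q=w_j-w_k$ does one of two things. Either it converges, or its coefficient norm $\|Q\|$ tends to infinity and $Q/\|Q\|$ tends to a limit $Q_\infty$. In the second case, we call the pair \emph{$i$-aligned} if $Q_\infty$ is a multiple of $r^2-\|y-o_i\|^2$.

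\paragraph{Step 1: few pairs are aligned.}
We claim that any $m$ experts contain $i$-aligned pairs for at most $2m$ indices $i$. The count behind this is familiar from the rigidity theory of frameworks with prescribed directions \cite{Whiteley}.

Let $e_j$ and $e'_j$ be the coefficients of $y_1^2$ and $y_1$ in $w_j$. If $(j,k)$ is $i$-aligned, then
\[
z_i=-\lim\frac{e'_j-e'_k}{2(e_j-e_k)}.
\]
Any $2m+1$ rational functions over $\mathbb Q$ of the $2m$ variables $e_j,e'_j$ satisfy a nonzero polynomial relation with rational coefficients. Such a relation passes to the limit. So $2m+1$ distinct indices $i$ would contradict the algebraic independence of the $z_i$. This proves the claim.

Let $I_a$ be the set of experts tied to the symbol $a$, so that $\sum_a|I_a|\le8bJ$. Call $(a,c)\in[N]^2$ \emph{$i$-bad} if some $j\in I_a$ and $k\in I_c$ are $i$-aligned. Let $\beta_i$ be the proportion of $i$-bad pairs. The claim, applied to each $I_a\cup I_c$, gives
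\begin{equation}\label{eq:beta}
\sum_{i=1}^M\beta_i\le\frac1{N^2}\sum_{a,c}2(|I_a|+|I_c|)\le\frac{32bJ}N.
\end{equation}

\paragraph{Step 2: the behaviour of a gate across the three layers.}
Fix a circle $i$. A quadratic that is not a multiple of $r^2-\|y-o_i\|^2$ has at most four zeros on this circle. Discard the zeros of all such limits $Q_\infty$, and fix any remaining point $y^0$ of the circle. Let $y^-$ and $y^+$ be the points of the inner and outer layers in the same direction. Then
\begin{equation}\label{eq:common}
\begin{gathered}
\text{if $(j,k)$ is not $i$-aligned, $w_j-w_k$ has the same limit}\\
\text{in $[-\infty,\infty]$ at $y^-$, $y^0$ and $y^+$.}
\end{gathered}
\end{equation}
Let $\E_*$ denote expectation over the layer and the symbol, given this circle and this direction. We will prove that
\begin{equation}\label{eq:local}
\limsup_{\delta\to0}\E_*(f+\theta f^2)\le3B\beta_i+2\omega.
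\end{equation}
Pass to a subsequence that attains the upper limit and along which all gates converge at the three points. Denote the limits by $g_j^-,g_j^0,g_j^+$, and use the same superscripts for $v_a$ and $t_a$. The bounds \eqref{eq:mass}, \eqref{eq:cheap} and \eqref{eq:qpoint} pass to the limit. From now on, $f$ also denotes its limit.

We claim that
\begin{equation}\label{eq:switch}
g_k^0<g_k^+\quad\Longrightarrow\quad g_k^-=0.
\end{equation}
Since $1/g_k=\sum_je^{w_j-w_k}$, the hypothesis provides an index $j$ such that $Q=w_j-w_k$ satisfies $\lim e^{Q(y^0)}>\lim e^{Q(y^+)}$ along a further subsequence. Thus $Q(y^0)$ is bounded below, and $Q(y^0)-Q(y^+)$ eventually exceeds a positive constant. By \eqref{eq:common}, the pair is $i$-aligned. So the inward radial derivative $\sigma$ of $Q_\infty$ at $y^0$ is nonzero. By the mean value theorem,
\[
Q(y^0)-Q(y^+)=\delta^2\|Q\|(\sigma+o(1)),\qquad Q(y^-)-Q(y^0)=\delta\|Q\|(\sigma+o(1)).
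\]
The second difference therefore tends to $+\infty$. Hence $Q(y^-)\to+\infty$, which proves \eqref{eq:switch}.

\paragraph{Step 3: proof of \eqref{eq:local}.}
Recall that $e^f\le v_a/q_a$ at the symbol $a$. By \eqref{eq:mass} and Jensen's inequality, the conditional mean of $f$ on each layer is at most $\ln2+\omega$.

Suppose first that $t_a^+=0$ for at least half of the symbols in $[N]$. For these symbols, $v_a^+\le Ne^{-b/2}$. The mean of $f$ on the outer layer is then at most $\ln(2N^2)-b/4\le-17\ln n$. This layer has probability at least $1/4$. So $\E_*f\le-1$, and \eqref{eq:local} follows.

Otherwise, more than half of the symbols $c$ have $t_c^+>0$. By averaging, one of them is such that the set $\mathcal B=\{a:(a,c)\text{ is $i$-bad}\}$ has at most $2\beta_iN$ elements. Choose $k\in I_c$ with $g_k^+>0$. Let $a\in[N]\setminus\mathcal B$ and $j\in I_a$. By \eqref{eq:common}, the ratio $g_j/g_k$ has the same limit at the three points, and this limit is finite because $g_k^+>0$. Consequently,
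\begin{equation}\label{eq:together}
t_a^-=t_a^+g_k^-/g_k^+,\qquad t_a^0=t_a^+g_k^0/g_k^+\qquad(a\in[N]\setminus\mathcal B).
\end{equation}
By \eqref{eq:switch}, only two cases remain.

\emph{Case $g_k^-=0$.} Then $t_a^-=0$ outside $\mathcal B$. By \eqref{eq:cheap}, the mean of $f$ on the inner layer is at most
\[
\frac{\ln2}2+\frac1{2N}\sum_{a=1}^N\ln(2Nv_a^-)\le\ln2-h+b\beta_i.
\]
Therefore
\[
\E_*f\le\ln2-\alpha h+b\beta_i+\omega=-1/\lambda_++b\beta_i+\omega.
\]
Since $\theta f^2\le1/\lambda_+$ and $b\le B$, this gives \eqref{eq:local}.

\emph{Case $g_k^0\ge g_k^+$.} On the inner layer, the mean of $f+\theta f^2$ is at most $\omega$ by \eqref{eq:qpoint}. By \eqref{eq:together} and \eqref{eq:mass},
\[
v_0^0+\sum_{a\in[N]\setminus\mathcal B}v_a^+\le\sum_{a=0}^Nv_a^0+\omega\le1+2\omega.
\]
Use $f+\theta f^2\le2B$ for the outer symbols in $\mathcal B$, and use \eqref{eq:exp} for all other symbols. The mean of $f+\theta f^2$ over the middle and outer layers is then at most
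\[
\frac12(2v_0^0-1)+\frac1{2N}\sum_{a\in[N]\setminus\mathcal B}(2Nv_a^+-1)+\frac{B|\mathcal B|}N\le2\omega+(2B+1)\beta_i.
\]
This proves \eqref{eq:local} in the last case.

\paragraph{Step 4: integration.}
On each circle, \eqref{eq:local} holds for all but finitely many directions, and the integrands are uniformly bounded. Apply the reverse Fatou lemma, use \eqref{eq:qpoint} at the origin, and then use \eqref{eq:beta}. We obtain
\[
\limsup_{\delta\to0}nP(f+\theta f^2)\le3B\lambda_+^2\sum_i\beta_i+2n\omega\le96Bb\,\lambda_+^2\frac JN+2n\omega.
\]
Since $2n\omega<1$, this contradicts the choice of the densities $s_\delta$.\qed

\end{document}
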